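# Exact Stabilization of False Discovery Rate Control: Randomized Procedures Are Inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knockoffs, data splitting and related false discovery rate (FDR) procedures depend on a random seed. We show that this dependence can be removed at no statistical cost. Consider any continuous exponential family with hyperplane null hypotheses, such as the Gaussian linear model with unknown variance. Every randomized procedure can be replaced by a deterministic function of the sufficient statistic with exactly the same FDR and at least the same probability of selecting each variable. This holds at every parameter value and every sample size. If some parameter lies off the null hyperplanes, the improvement is strict, so deterministic procedures form a complete class. In the nonparametric Model-X setting, a deterministic rule reproduces the whole distribution of the selected set whenever some variable is null. For arbitrary hypotheses in a continuous exponential family, we characterize the FDR procedure of largest average power and show that it is unique and deterministic. We also give an algorithm for independent observations that achieves FDR control, power preservation and stability to data perturbation up to any prescribed error.

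## 1 Introduction

Two analysts who apply the same method to the same data should report the same discoveries. Many methods that control the false discovery rate (Benjamini and Hochberg, 1995) do not meet this requirement. Knockoff filters (Barber and Candès, 2015; Candès et al., 2018) depend on artificial covariates. Splitting methods (Meinshausen et al., 2009; Dai et al., 2023) depend on a partition of the sample.

Several remedies aggregate repeated runs. Ren and Barber (2024) apply the e-BH procedure of Wang and Ramdas (2022) to averaged knockoff e-values. This controls the FDR but can lose much power, some of which Lee and Ren (2024) recover by conditional calibration. Ramdas (2026) keeps the error rate exactly by reporting fractional selections. The FDR Stabilizer of Sun, Cai and Zhong (2025), which is our starting point, pursues three goals for a general base procedure: the same FDR, no loss of power, and a deterministic limiting set. The first two are obtained asymptotically, when a null outranks a signal with average probability $o(1/p)$, where $p$ is the number of hypotheses.

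We ask whether the three goals can be met exactly, in finite samples and with no condition on the signals. There are reasons for doubt. Randomization strictly improves e-BH, and Xu and Ramdas (2023) point out that it is unclear when the best randomized procedure beats the best deterministic one. Classical decision theory does not settle the question either:

- The Rao–Blackwell theorem needs a convex action space.
- The purification theorem of Dvoretzky, Wald and Wolfowitz (1951) treats finitely many distributions.
- The complete class theorem of Matthes and Truax (1967) treats one test at a time, whereas the FDR couples all tests through its denominator.

Recent results concern other classes. Sun and Wang (2026) find complete classes of e-value procedures, and Li and Dong (2026) find a nonrandomized minimax rule among monotone closed tests.

We answer the question affirmatively, with four results. First, in continuous exponential families with hyperplane nulls, every procedure is dominated by a deterministic one with an identical FDR function (Theorem 1). To our knowledge this gives the first complete class theorem of its kind for the FDR. Second, one may instead preserve the entire law of the selected set whenever a null is present, also under Model-X (Theorem 2). Third, for arbitrary hypotheses, maximizing power forces determinism and yields a likelihood-type rule (Theorem 3). Fourth, an approximate version can be computed from polynomially many runs of any base procedure on i.i.d. data (Theorem 4).

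Theorem 1 builds on two earlier ideas. One is the nested selection rule of Bose and Bartroff (2026). The other is the use of perturbations on grids to find indicator functions with given marginals (Gutmann et al., 1991; Korman and McCann, 2015). Our additional ingredient is a perturbation that has mean zero on every null hyperplane and positive mean everywhere else. It yields domination in models where completeness rules out an exact copy.

Section 2 gives the setting, Section 3 the constructions, and Section 4 the theorems. Section 5 discusses limitations. The proofs follow in the Supplementary Material.

## 2 Model Settings and Backgrounds

Let $N\subseteq[p]$ index the true nulls and let $S=[p]\setminus N$. A procedure is a set $\hat S\subseteq[p]$ computed measurably from the data and an independent seed. Write

$$
FDP(A)=\frac{|A\cap N|}{|A|\vee1},\qquad FDR=\mathbb E\,FDP(\hat S),\qquad \Pi_j=\mathbb P(j\in\hat S),\qquad Power=\frac{\sum_{j\in S}\Pi_j}{|S|\vee1}.
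$$

The target level is $q\in(0,1)$.

### 2.1 Exponential families

**Assumption 1.** A sufficient statistic $T\in\mathbb R^d$ has Lebesgue density $h(t)\exp\{\theta^\top t-\Psi(\theta)\}$ for $\theta\in\Theta$. The natural parameter space $\Omega$ has nonempty interior. The set $\Theta\subseteq\Omega$ is Borel, and the $j$th null hypothesis is a Borel set $\Theta_j\subseteq\Theta$.

**Assumption 2.** The sets $\Theta_1,\dots,\Theta_p$ lie in a finite union $\mathcal H$ of affine hyperplanes.

The *kernel* of a procedure is $\phi_A(t)=\mathbb P(\hat S=A\mid T=t)$, for $A\subseteq[p]$. By sufficiency it is free of $\theta$, and it determines $FDR_\theta$ and $\Pi_{j,\theta}$. Kernels that agree almost surely are identified. A kernel is *deterministic* if it takes only the values 0 and 1, so that $\hat S$ is a function of $T$.

Call variable $j$ *contested* if there is an $i$ for which, with positive probability, both

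$$
\mathbb P(j\in\hat S,\ i\notin\hat S\mid T)>0\quad\text{and}\quad\mathbb P(i\in\hat S,\ j\notin\hat S\mid T)>0 .
$$

This holds if a change of seed has positive probability of exchanging $j$ for another variable.

### 2.2 Relaxed e-values and nested selection

The *inclusion rates* of a random set $\hat S$ are $w_j=\mathbb E[\mathbf 1\{j\in\hat S\}/(|\hat S|\vee1)]$. Computed conditionally on the data, they are $q/p$ times the limits of the averaged relaxed e-values of Sun, Cai and Zhong (2025). They determine the FDR, because $\mathbb E\,FDP(\hat S)=\sum_{j\in N}w_j$. Define

$$
G_w(x)=\sum_{i=1}^p\min(x,w_i),\qquad R(w,u)=\{j:G_w(w_j)>u\}. \tag{1}
$$

Thus $R(w,u)$ is a top segment of the ranking by inclusion rates. This is the rule of Bose and Bartroff (2026), and the next lemma is a form of their result.

**Lemma 1.** *Let $\hat S$ have inclusion rates $w$, and let $U$ be uniform on $[0,1]$. Then $R(w,U)$ also has inclusion rates $w$, and*

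$$
\mathbb P\{j\in R(w,U)\}=G_w(w_j)\ge\mathbb P(j\in\hat S).
$$

*The inequality is strict if, for some $i$, both $\{j\in\hat S,\,i\notin\hat S\}$ and $\{i\in\hat S,\,j\notin\hat S\}$ have positive probability.*

Applying Lemma 1 to $\phi(t)$ for each $t$ gives the *nested version* of a kernel. Its ranking is deterministic, but its cutoff is still random.

## 3 Methodology: Exact Stabilizer

### 3.1 A perturbation that preserves every null distribution

The following lemma lets us remove the random cutoff.

**Lemma 2.** *Under Assumptions 1–2, let $E\subseteq\{h>0\}$ have positive Lebesgue measure. There is a function $f$ with $|f|\le\mathbf 1_E$ such that*

$$
\mathbb E_\theta f(T)=0\ \text{ for }\theta\in\Omega\cap\mathcal H,\qquad \mathbb E_\theta f(T)>0\ \text{ for }\theta\in\Omega\setminus\mathcal H .
$$

Suppose that $\phi_A,\phi_B\ge\gamma>0$ on $E$ for two distinct sets $A$ and $B$. We obtain a new kernel by the transfer

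$$
\phi_A'=\phi_A+\gamma f,\qquad \phi_B'=\phi_B-\gamma f, \tag{2}
$$

with the other entries unchanged. On $\mathcal H$ the law of the selected set does not change. Off $\mathcal H$ there are no nulls, and probability moves from $B$ to $A$. This is a pure gain when $B\subsetneq A$.

### 3.2 The exact stabilizer and examples

Let $\mathcal D(\phi)$ consist of the kernels $\phi'$ such that

$$
FDR_\theta(\phi')=FDR_\theta(\phi),\qquad \Pi_{j,\theta}(\phi')\ge\Pi_{j,\theta}(\phi)\qquad\text{for all }\theta\in\Theta,\ j\in[p].
$$

**Algorithm 1 (exact stabilizer).** Fix any $\theta^*\in\Omega\setminus\mathcal H$.

1. Form the kernel $\phi$ of the base procedure.
2. If some variable is contested, let $\phi^+$ be the nested version of $\phi$. If none is contested and $\phi$ is not deterministic, obtain $\phi^+$ by one transfer (2) with $B\subsetneq A$. If $\phi$ is deterministic, let $\phi^+=\phi$.
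3. Return the kernel in $\mathcal D(\phi^+)$ that maximizes $\mathbb E_{\theta^*}|\hat S|$.

Step 3 is an infinite-dimensional linear program. It has no integrality constraint, yet its solution is deterministic.

**Example 1: linear models.** Let $\mathbf Y\sim N(\mathbf X\beta,\sigma^2I_n)$, where $n>p$, the design has full column rank, and $\sigma$ is unknown. Take $T=(\mathbf X^\top\mathbf Y,\|\mathbf Y\|^2)$ and $\theta=(\beta/\sigma^2,-1/(2\sigma^2))$. Each hypothesis $\beta_j=0$ is a hyperplane, as is the vanishing of any contrast. The base procedure may be a knockoff filter, data splitting or multi-split BH.

**Example 2: sparse high-dimensional regression.** Let $p>n$ and let $\sigma$ be known. Suppose that $\|\beta\|_0\le s$ and that any $2s$ columns of $\mathbf X$ are linearly independent. Take $T=\mathbf Y$ and $\theta=\mathbf X\beta/\sigma^2$. Then $\Theta$ is a finite union of proper subspaces, so both assumptions hold.

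**Example 3: Gaussian graphical models.** Suppose that there are more observations than nodes. The Gram matrix of mean-zero Gaussian observations then has a Wishart density. The absence of an edge sets one natural parameter to zero.

### 3.3 A version computed from repeated runs

Let $D_1,\dots,D_n$ be i.i.d. from any distribution. Fix a binary feature $\psi$ of one observation, such as the presence of a given allele.

**Algorithm 2 (approximate stabilizer).** Choose integers $m<n$, $K$ and $M$.

1. Run the base procedure with independent seeds on $M$ independent subsamples. Each is a uniformly drawn ordered list of $m$ distinct observations.
2. Compute the inclusion rates $\hat w$ of the empirical distribution of the $M$ selected sets.
3. Set $U=K^{-1}\{\sum_{i=1}^n\psi(D_i)\bmod K\}$ and return $R(\hat w,U)$.

For $M=\infty$, replace $\hat w$ by its conditional mean given the data. The output is then a deterministic function of the unordered sample.

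Stability through subsampling is due to Soloff, Barber and Willett (2024). Taking a seed from the data is discussed by Xu and Ramdas (2023). The count in Step 3 is chosen because it is nearly uniform but moves little when a few observations change.

## 4 Theoretical Properties

Our main theorem places no condition on the base procedure.

**Theorem 1.** *Under Assumptions 1–2, the program in Algorithm 1 has a unique solution, and this solution is a deterministic function $\hat S^{\rm stab}(T)$. For every $\theta\in\Theta$:*

1. *$FDR^{\rm stab}_\theta=FDR^{\rm base}_\theta$.*
2. *$\Pi^{\rm stab}_{j,\theta}\ge\Pi^{\rm base}_{j,\theta}$ for every $j$.*
3. *$\Pi^{\rm stab}_{j,\theta}>\Pi^{\rm base}_{j,\theta}$ for every $j$ that is contested under the base procedure.*
4. *$Power^{\rm stab}_\theta>Power^{\rm base}_\theta$ if $\theta\notin\mathcal H$ and the base kernel is not deterministic.*

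Any FDR guarantee of the base procedure, finite-sample or asymptotic, is therefore inherited. Part 3 applies at sparse parameters as well: a signal whose selection competes with that of another variable across seeds is detected strictly more often.

Call a level-$q$ procedure *inadmissible* if another level-$q$ procedure has at least its power on all of $\Theta$, and larger power somewhere. Parts 1, 2 and 4 give the following.

**Corollary 1.** *Under Assumptions 1–2 with $\Theta\not\subseteq\mathcal H$, every level-$q$ procedure that is not almost surely a function of $T$ is inadmissible. The deterministic functions of $T$ form a complete class.*

The corollary also covers procedures that take their seed from ancillary information, such as the direction of the residual vector.

Nesting can increase the variance of the FDP. The next theorem avoids this by preserving all type I error criteria at once.

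**Theorem 2.** *Fix any base procedure.*

1. *Under Assumptions 1–2, there is a deterministic function of $T$ that has the same law as the base selection at every $\theta\in\Theta\cap\mathcal H$. At every other $\theta\in\Theta$, its size is stochastically at least that of the base selection.*
2. *Let $(X_i,Y_i)$, $i\le n$, be i.i.d., where $X_i\in\mathbb R^p$ has a known Lebesgue density. Let $Y_i\mid X_i$ have an arbitrary unknown density with respect to a fixed $\sigma$-finite measure. There is a deterministic function of the unordered sample that has the same law as the base selection whenever $Y_i\perp X_{ij}\mid X_{i,-j}$ for at least one $j$.*

Part 2 adapts the argument of Gutmann et al. (1991) and applies to Model-X knockoffs for all $n$ and $p$. The rule need not know which variable is null, and it sacrifices no observations.

We next drop Assumption 2, which allows one-sided and interval nulls. Suppose that the base procedure has level $q$. For $\epsilon\in(0,1]$, let $\mathcal F_\epsilon$ contain the procedures satisfying

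$$
FDR_\theta\le q,\qquad \Pi_{j,\theta}\ge\Pi^{\rm base}_{j,\theta}-\epsilon\qquad\text{for all }\theta\in\Theta,\ j\in S(\theta).
$$

In particular, $\mathcal F_1$ is the class of all level-$q$ procedures.

**Theorem 3.** *Let Assumption 1 hold. Let $\Lambda$ be a probability measure on $\Theta$ with positive mass outside the closure of $\bigcup_j\Theta_j$.*

1. *The average power $\int Power_\theta\,d\Lambda$ has an almost surely unique maximizer over $\mathcal F_\epsilon$. It is*

$$
\hat S^*(t)=\arg\max_{A\subseteq[p]}\ \sum_{j\in A}\Big\{a_j(t)-\frac{b_j(t)}{|A|}\Big\}, \tag{3}
$$

*where $a_j(t)=\int e^{\theta^\top t}d\mu_j$ and $b_j(t)=\int e^{\theta^\top t}d\nu_j$. The measures $\mu_j,\nu_j$ are nonnegative, and $\nu_j$ is carried by the closure of $\Theta_j$.*

2. *The map $\hat S^*$ is locally constant on an open set of probability one.*
3. *If the average power of $\hat S_k\in\mathcal F_\epsilon$ tends to the maximum, then $\mathbb P_\theta\{\hat S_k=\hat S^*(T)\}\to1$ for every $\theta\in\Theta$.*

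Independent spike-and-slab priors in Example 1 satisfy the condition on $\Lambda$. Rosset et al. (2022) use Lagrange duality to derive optimal procedures in specified testing models. Here the constraints range over an arbitrary composite model, and the absence of ties is proved. Part 3 says that a procedure cannot approach optimal power while remaining sensitive to its seed.

The following example marks two limits of exact stabilization.

**Proposition 1.** *Let $T\sim N(\theta,I_p)$ with $\theta\in\mathbb R^p$. Let the base procedure select $[p]$ with probability $q$, independently of $T$, and select nothing otherwise.*

1. *For $p=2$ and the nulls $\theta_j\le0$, no level-$q$ deterministic function of $T$ has $\Pi_{j,\theta}\ge q$ whenever $\theta_j>0$.*
2. *For the nulls $\theta_j=0$, let $\hat S(T)$ satisfy parts 1–2 of Theorem 1. If $T,T'$ are jointly Gaussian, each $N(0,I_p)$, with cross-covariance $\rho I_p$ and $0\le\rho\le1$, then*

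$$
\mathbb P\{\hat S(T)\ne\hat S(T')\}\ge2q(1-q)(1-\rho^p).
$$

Thus Assumption 2 cannot be omitted from Theorem 1, and $\epsilon$ cannot be zero in Theorem 3. Moreover, an exact rule may have to be sensitive to resampling a fraction $1/p$ of the data. Once a small error is allowed, the dependence on $p$ becomes polylogarithmic.

Let $d_J(A,B)=|A\triangle B|/(|A\cup B|\vee1)$ be the Jaccard metric, and let $L=\sum_{i=1}^p1/i$.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$, let $k\ge1$ be an integer, and suppose that ${\rm Var}\,\psi(D_1)\ge v>0$. Run Algorithm 2 with*

$$
K=\Big\lceil\frac{30L\sqrt k}{\delta}\Big\rceil,\qquad n-m\ge\frac{CkL^5\log K}{v\delta^6},\qquad \frac{CpL^2}{\delta^4}\le M\le\infty .
$$

*Let "base" refer to one run on $m$ observations. Then:*

1. *$|FDR^{\rm stab}-FDR^{\rm base}|\le\delta$.*
2. *$\Pi^{\rm stab}_j\ge\Pi_j^{\rm base}-\delta$ for every $j$.*
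3. *Replace any fixed set of at most $k$ observations by independent copies, and rerun the algorithm with new subsamples and seeds. The expected Jaccard distance between the two outputs is at most $\delta$.*

**Remark.** A base procedure of level $q-\delta$ gives finite-sample control at level $q$. Theorem 4 needs no gap between ranking statistics, and it covers discrete data.

## 5 Discussion

In continuous exponential families with hyperplane nulls, the three goals of FDR stabilization are exactly compatible. A loss of power from derandomization is therefore due to the aggregation method and is not forced by FDR control.

Theorems 1–3 establish existence and structure, and they do not provide efficient algorithms. Algorithm 2 uses polynomially many base runs, but its constants are conservative and its cutoff depends on the arbitrary choice of $\psi$. We have not studied it numerically. Computing the rule (3) in high dimensions remains open.

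## Supplementary Material

We use one standard fact throughout. The set of kernels is convex and weak-* compact in $L^\infty$ of a $\sigma$-finite dominating measure. On this set the maps $\phi\mapsto\mathbb E\phi_A(T)$ are linear and continuous. Hence so are $FDR_\theta$ and $\Pi_{j,\theta}$, and, by Fubini's theorem, the average power.

### S1 Proofs of the lemmas

**Proof of Lemma 1.** The function $G_w$ is continuous, with right derivative $n_w(x)=|\{i:w_i>x\}|$. It increases strictly from $0$ to $\|w\|_1\le1$ on $[0,\max_iw_i]$. For $x$ in this interval, $R(w,G_w(x))=\{j:w_j>x\}$. For $u\ge\|w\|_1$, the set $R(w,u)$ is empty. Substituting $u=G_w(x)$ gives

$$
\int_0^1\frac{\mathbf 1\{j\in R(w,u)\}}{|R(w,u)|\vee1}\,du=\int_0^{w_j}\frac{n_w(x)}{n_w(x)}\,dx=w_j .
$$

By definition, $\mathbb P\{j\in R(w,U)\}=G_w(w_j)$. Put $w_{ij}=\mathbb E[\mathbf 1\{i,j\in\hat S\}/(|\hat S|\vee1)]$. Then $\sum_iw_{ij}=\mathbb P(j\in\hat S)$ and $w_{ij}\le\min(w_i,w_j)$. The last inequality is strict when both stated events have positive probability. Summing over $i$ finishes the proof. ∎

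**Proof of Lemma 2.** Write $\mathcal H=\bigcup_{l=1}^r\{\theta:z_l^\top\theta=c_l\}$. After shrinking $E$, we may assume that it is bounded and that $h$ is bounded away from zero on it. Put

$$
E_\tau=\bigcap_{\omega\in\{-1,0,1\}^r}\Big(E-\tau\sum_l\omega_lz_l\Big).
$$

Translation is continuous in $L^1$, so $E_\tau$ has positive measure for some $\tau>0$. Define commuting operators

$$
(\Delta_lg)(t)=e^{-\tau c_l}g(t-\tau z_l)-2g(t)+e^{\tau c_l}g(t+\tau z_l),
$$

and let $F=\Delta_1\cdots\Delta_r\mathbf 1_{E_\tau}$. This is a finite linear combination of indicators of the sets $E_\tau+\tau\sum_l\omega_lz_l\subseteq E$. Hence $F$ is bounded and vanishes off $E$.

A change of variables shows that $\Delta_l$ multiplies $\int g(t)e^{\theta^\top t}dt$ by $2\cosh\{\tau(z_l^\top\theta-c_l)\}-2$. Therefore

$$
\int F(t)e^{\theta^\top t}dt=\prod_{l=1}^r4\sinh^2\!\Big\{\frac{\tau(z_l^\top\theta-c_l)}2\Big\}\int_{E_\tau}e^{\theta^\top t}dt. \tag{4}
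$$

The right side is zero on $\mathcal H$ and positive elsewhere. Take $f=\kappa F/h$ on $E$ and $f=0$ off $E$, with $\kappa>0$ small enough that $|f|\le1$. Then $\mathbb E_\theta f(T)$ is $\kappa e^{-\Psi(\theta)}$ times (4). ∎

### S2 Proof of Theorem 1

*Step 1: improving a randomized kernel.* Let $\phi$ be any kernel that is not deterministic. We show that Step 2 of Algorithm 1 can be carried out, that $\phi^+\in\mathcal D(\phi)$, and that

$$
\sum_j\Pi_{j,\theta}(\phi^+)>\sum_j\Pi_{j,\theta}(\phi)\qquad\text{for all }\theta\in\Omega\setminus\mathcal H. \tag{5}
$$

Suppose that some variable is contested. By Lemma 1, the nested version has the same conditional inclusion rates, and hence the same FDR. Its conditional selection probabilities are no smaller. For a contested $j$, the conditional selection probability is strictly larger on a set of positive measure. The laws indexed by $\Omega$ are mutually absolutely continuous, so $\Pi_{j,\theta}$ increases strictly at every $\theta\in\Omega$.

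Suppose instead that no variable is contested. Then, for almost every $t$, the sets of positive probability are ordered by inclusion. There are finitely many pairs of sets. Hence there are $B\subsetneq A$, a number $\gamma>0$ and a set $E\subseteq\{h>0\}$ of positive measure on which $\phi_A,\phi_B\ge\gamma$. Apply (2).

For $\theta\in\mathcal H$, the law of the selection is unchanged. For $\theta\notin\mathcal H$, the probability $\Pi_{j,\theta}$ increases by $\gamma\mathbb E_\theta f>0$ when $j\in A\setminus B$, and is unchanged otherwise. On $\Theta\setminus\mathcal H$ both FDRs are zero. This proves the claim in both cases.

*Step 2: maximization.* Now let $\phi$ be the base kernel. The set $\mathcal D(\phi^+)$ is nonempty, convex and compact. The objective $\mathbb E_{\theta^*}|\hat S|=\sum_j\Pi_{j,\theta^*}$ therefore has a maximizer $\phi^*$ in it.

If $\phi^*$ were not deterministic, Step 1 would give a kernel in $\mathcal D(\phi^*)\subseteq\mathcal D(\phi^+)$ with a larger objective. So every maximizer is deterministic. The average of two maximizers is again a maximizer, and it is deterministic only if the two agree. This proves uniqueness.

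Parts 1 and 2 follow from $\phi^*\in\mathcal D(\phi^+)\subseteq\mathcal D(\phi)$. The strict gains of $\phi^+$ over $\phi$ pass to $\phi^*$, which gives part 3. Part 4 follows from (5), since $S(\theta)=[p]$ off $\mathcal H$. ∎

### S3 Proof of Theorem 2

*Part 1.* Consider the kernels that reproduce the base law on $\Theta\cap\mathcal H$ and have $\mathbb P_\theta(|\hat S|\ge i)$ at least its base value for all $i$ and all $\theta\in\Theta$. They form a nonempty compact convex set. So do the maximizers of $\mathbb E_{\theta^*}|\hat S|$ in that set. By the Krein–Milman theorem, the set of maximizers has an extreme point $\phi$.

Suppose that $\phi$ is not deterministic. Then (2) applies to some $A\ne B$ with $|A|\ge|B|$. If $|A|>|B|$, the transfer preserves the constraints and increases the objective, which is impossible. If $|A|=|B|$, the transfers by $f$ and $-f$ both give maximizers. Since $f\ne0$, this contradicts extremality.

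*Part 2.* Let $f_X$ be the covariate density, and let $g(y\mid x)$ be the response density with respect to a measure $\xi$. Let $T=(x,y)$ be the sample with its rows sorted by the first covariate. It is sufficient, because the original order is uniform given $T$. Its density with respect to ${\rm Leb}\otimes\xi^n$ is $h(x)\mathcal L(x,y)$, where

$$
h(x)=n!\,\mathbf 1\{x_{11}<\dots<x_{n1}\}\prod_if_X(x_i),\qquad \mathcal L(x,y)=\prod_ig(y_i\mid x_i).
$$

Consider the kernels that reproduce the base law under every distribution having a null. They form a nonempty compact convex set. Let $\phi$ be an extreme point, and suppose that it is not deterministic. Then $\phi_A,\phi_B,h\ge\gamma>0$ on a set $E$ of finite positive measure that is bounded in $x$, for some $A\ne B$.

Construct $F$ and $f=\kappa F/h$ as in Lemma 2, with $r=p$, $c_j=0$, and $z_j$ the direction of the coordinate $x_{1j}$. Translations in $x$ are continuous in $L^1({\rm Leb}\otimes\xi^n)$, so the construction applies. The calculation in (4) gives $\int F\exp(\sum_jx_{1j})>0$. Hence $f\neq0$.

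If variable $j$ is null, $g$ has a version that does not depend on the $j$th covariate. Then $\mathcal L$ is invariant under translation along $z_j$. Write $F=\Delta_jF_j$, where $F_j=\prod_{l\ne j}\Delta_l\mathbf 1_{E_\tau}$ is bounded and vanishes off $E$. The product $F_j\mathcal L$ is integrable because $\int_E\mathcal L\le1/\gamma$. Translation invariance gives

$$
\mathbb Ef(T)=\kappa\int(\Delta_jF_j)\,\mathcal L=0 .
$$

The transfers (2) by $f$ and $-f$ therefore both stay in the set, contradicting extremality. ∎

### S4 Proof of Theorem 3

Let $W(\phi)$ denote the average power. By compactness it attains its maximum $V$ on $\mathcal F_\epsilon$.

*Step 1: a uniform bound.* Let $\mathcal C$ be the interior of the closed convex hull of the support of $h(t)\,dt$. It has probability one, since the boundary of a convex set is Lebesgue null.

Fix $t\in\mathcal C$, and choose $c>0$ so that $\mathcal C$ contains the closed ball of radius $2c$ about $t$. For every unit vector $e$, the half-space $\{x:e^\top(x-t)>c\}$ has positive $h$-mass. By Fatou's lemma this mass is lower semicontinuous in $e$, so it is at least some $1/c'>0$. Integrating $e^{\theta^\top(x-t)}h(x)$ over the half-space in the direction of $\theta$ gives

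$$
e^{\theta^\top t-\Psi(\theta)}\le c'e^{-c\|\theta\|}\qquad\text{for all }\theta\in\Omega. \tag{6}
$$

*Step 2: multipliers.* For each null pattern, choose a countable $L^1$-dense subset of the densities with that pattern. The constraints at these parameters imply all the others. Enumerate them as $g_i(\phi)\ge0$, where each $g_i$ is of the form $q-FDR_\theta$ or $\Pi_{j,\theta}-\Pi_{j,\theta}^{\rm base}+\epsilon$.

Let $V_k$ be the maximum of $W$ under the first $k$ constraints. A cluster point of the corresponding maximizers satisfies every constraint, so $V_k\downarrow V$.

Let $\phi^0$ return the empty set with probability $\epsilon/2$ and follow the base procedure otherwise. Then $g_i(\phi^0)\ge q\epsilon/2$ for every $i$. Lagrange duality under Slater's condition gives $\lambda_{ki}\ge0$ with

$$
\sup_\phi\Big\{W(\phi)+\sum_{i\le k}\lambda_{ki}g_i(\phi)\Big\}=V_k . \tag{7}
$$

Evaluating at $\phi^0$ shows that $\sum_i\lambda_{ki}\le2/(q\epsilon)$.

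Define two measures for each $j$:

- $e^{\Psi}\mu_{kj}$ is $\mathbf 1\{j\in S\}(|S|\vee1)^{-1}\Lambda$, plus point masses $\lambda_{ki}$ at the parameters of the constraints on $\Pi_j$.
- $e^{\Psi}\nu_{kj}$ has point masses $\lambda_{ki}$ at the parameters of those FDR constraints that lie in $\Theta_j$.

Let $Q_{kA}(t)$ be the score of $A$ in (3), computed from these measures. The expression in braces in (7) equals $\int\sum_A\phi_AQ_{kA}h\,dt$ plus a constant. Its supremum is attained by maximizing pointwise. Hence every $\phi\in\mathcal F_\epsilon$ satisfies

$$
\int\sum_A\phi_A\Big(\max_BQ_{kB}-Q_{kA}\Big)h\,dt\le V_k-W(\phi). \tag{8}
$$

*Step 3: passing to the limit.* Fix $t\in\mathcal C$. By (6), the integrals of $e^{\theta^\top t+c\|\theta\|}$ against $\mu_{kj}$ and $\nu_{kj}$ are bounded in $k$. Along a subsequence, these measures therefore converge vaguely to limits $\mu_j$ and $\nu_j$. The same bound controls the tails, so the Laplace transforms converge to finite limits $a_j(t)$ and $b_j(t)$ at every $t\in\mathcal C$.

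The measure $\nu_j$ is carried by the closure of $\Theta_j$. Let $O$ be the complement of the closure of $\bigcup_j\Theta_j$. On $O$ we have $\mu_j\ge e^{-\Psi}\Lambda/p$. Thus $\mu_j(O)>0$ and $a_j>0$.

Let $Q_A$ be the limiting score. Applying Fatou's lemma to (8) shows that every maximizer of $W$ almost surely selects a set that maximizes $Q_A(T)$.

*Step 4: there are no ties.* Suppose that two sets, neither containing the other, both maximize $Q_A(t)$ at some $t\in\mathcal C$. Choose between them by a fair coin. The expected score is $\sum_j\{a_j(t)\Pi_j-b_j(t)w_j\}$. By Lemma 1, the nested version has a strictly larger expected score, which is impossible. So any two maximizers are nested.

For $B\subsetneq A$, the difference $Q_A-Q_B$ is a linear combination of Laplace transforms that are finite on $\mathcal C$. It is therefore real analytic on this connected open set. On $O$, the corresponding combination of measures equals $\sum_{j\in A\setminus B}\mu_j\ne0$. By uniqueness of Laplace transforms, $Q_A-Q_B$ is not identically zero. Its zero set is thus Lebesgue null and closed in $\mathcal C$.

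Outside these finitely many zero sets the maximizing set is unique, and it is locally constant by continuity. This proves parts 1 and 2.

For part 3, every weak-* cluster point of the kernels $\phi_k$ maximizes $W$. So $\phi_k$ converges to the kernel $\phi^*$ of $\hat S^*$, and

$$
\mathbb P_\theta\{\hat S_k=\hat S^*(T)\}=\sum_A\mathbb E_\theta\,\phi_{kA}\phi_A^*\longrightarrow\sum_A\mathbb E_\theta(\phi_A^*)^2=1.\qquad∎
$$

### S5 Proof of Proposition 1

Consider a deterministic rule with the properties in either part. At $\theta=0$ we have $\mathbb P_0(\hat S\ne\emptyset)\le q$. We also have $\Pi_{j,0}\ge q$ for all $j$, using continuity in $\theta$ in part 1. Hence $\hat S\in\{\emptyset,[p]\}$ almost everywhere.

Put $g=\mathbf 1\{\hat S=[p]\}-q$ and $\Gamma(\theta)=\mathbb E_\theta g(T)$. The function $\Gamma$ is entire. Since $g$ never vanishes, completeness gives $\Gamma\not\equiv0$.

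*Part 1.* We have $\Gamma\le0$ when both coordinates are nonpositive, and $\Gamma\ge0$ elsewhere. Expand $\Gamma(\theta)=\sum_i\theta_1^i\Gamma_i(\theta_2)$, and let $i$ be the least index with $\Gamma_i\not\equiv0$. The zeros of $\Gamma_i$ are isolated.

At a point $\theta_2<0$ with $\Gamma_i(\theta_2)\ne0$, the sign of $\Gamma$ changes across $\theta_1=0$, so $i$ is odd. At such a point with $\theta_2>0$, the sign does not change, so $i$ is even. This is a contradiction.

*Part 2.* Equality of the FDRs gives $\Gamma(\theta)=0$ whenever some coordinate of $\theta$ is zero. The derivatives of $\Gamma$ at zero are the inner products of $g$ with the Hermite polynomials. Thus every term in the Hermite expansion of $g$ involves all $p$ coordinates, and has degree at least $p$. Mehler's formula gives $\mathbb E\,g(T)g(T')\le\rho^pq(1-q)$. The probability of disagreement equals $\mathbb E\{g(T)-g(T')\}^2$, and the bound follows. ∎

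### S6 Proof of Theorem 4

Put $\eta=\delta/(30L)$, $r=\lceil K^2\log K/(4v)\rceil$, $b=r+k$ and $\ell=n-m$. Then $\sqrt k/K\le\eta$. For $C$ large enough, the hypotheses imply

$$
\ell\ge\frac{4b}{\eta^4L}\ge b,\qquad M\ge\frac p{\eta^4L^2}.
$$

Fix a set $B$ of $b$ indices that contains those to be replaced. Given the data, let $w$ be the inclusion rates of one run on a uniform subsample. Let $w^B$ and $\Pi_j^B$ be the conditional inclusion rates and selection probabilities when the subsample avoids $B$. Let $\hat\Pi_j$ be the selection frequency over the $M$ runs. Since the observations are i.i.d.,

$$
\mathbb E\sum_{j\in N}w_j^B=FDR^{\rm base},\qquad \mathbb E\,\Pi_j^B=\Pi_j^{\rm base}.
$$

*Step 1: removing $B$ changes little.* Condition on the data. Draw $g=\lfloor\ell/b\rfloor$ independent uniform $b$-subsets $B_1,\dots,B_g$ of $[n]$. Run the base procedure on a uniform subsample that avoids their union. By symmetry this subsample is uniform, and given $B_1$ it is uniform among those avoiding $B_1$.

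Let $J$ be a uniform element of the selected set, with $J=0$ if that set is empty. Independence of the $B_i$ gives the mutual information bound

$$
g\,I(J;B_1)\le I(J;B_1,\dots,B_g)\le\log(p+1)\le L.
$$

By Pinsker's inequality, $\mathbb E\|w^{B_1}-w\|_1\le\sqrt{2L/g}\le2\sqrt{bL/\ell}\le\eta^2L$. After averaging over the data, exchangeability gives the same bound for the fixed set $B$.

Also, $\mathbb E\|\hat w-w\|_1\le\mathbb E\sum_j\sqrt{w_j/M}\le\sqrt{p/M}\le\eta^2L$. The same arguments apply with $J$ replaced by the indicator that $j$ is selected. Hence

$$
\mathbb E\|\hat w-w^B\|_1\le2\eta^2L,\qquad \mathbb E|\hat\Pi_j-\Pi_j^B|\le2\eta^2L. \tag{9}
$$

*Step 2: the count is nearly uniform.* For $1\le i<K$, the $i$th Fourier coefficient of $\psi(D_1)$ modulo $K$ has squared modulus

$$
1-4\,{\rm Var}\{\psi(D_1)\}\sin^2(\pi i/K)\le e^{-16v/K^2}.
$$

By Parseval's identity and Cauchy–Schwarz, a sum of $r$ copies is within total variation distance $\frac12\sqrt K\,e^{-8vr/K^2}\le\eta$ of the uniform law modulo $K$.

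Let $\mathcal G$ be generated by the observations outside $B$ and by the old and new values of the replaced observations. At least $r$ observations are independent of $\mathcal G$. So, given $\mathcal G$, the law of $U$ is within $\eta$ of the uniform law on the grid $\{0,1/K,\dots,(K-1)/K\}$. Both $w^B$ and $\Pi_j^B$ are $\mathcal G$-measurable.

*Step 3: continuity of the nested rule.* Write $R(u)=R(w^B,u)$, $G=G_{w^B}$ and $\chi(u)=\sum_{i\le|R(u)|}1/i$, for $u\in\mathbb R$. The function $\chi$ is nonincreasing with values in $[0,L]$. Since the sets are nested, $d_J(R(u),R(u'))\le|\chi(u)-\chi(u')|$.

Put $a=\|\hat w-w^B\|_1$ and $\Gamma(u)=\chi(u-2\eta)-\chi(u+2\eta)$. We claim that, for every $u$,

$$
d_J\{R(\hat w,u),R(u)\}\le a/\eta+\min\{1,2\Gamma(u)\}. \tag{10}
$$

We may assume that $a<\eta$. Let $R'=R(\hat w,u)$, $A^+=R(u-2\eta)$ and $A^-=R(u+2\eta)$. Wherever $G(x)\ge u-2\eta$, each $i$ with $w_i^B>x$ belongs to $A^+$. So the slope of $G$ there is at most $|A^+|$. Since $|G-G_{\hat w}|\le a$, we also have the following.

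- If $j\in R'\setminus A^+$, then $G(w_j^B)\le u-2\eta$ and $G(\hat w_j)>u-\eta$.
- If $j\in A^-\setminus R'$, then $G(w_j^B)>u+2\eta$ and $G(\hat w_j)<u+\eta$.

In both cases $|A^+|\,|\hat w_j-w_j^B|\ge\eta$. There are thus at most $a|A^+|/\eta$ such indices.

If $A^+$ is empty, so are $R'$ and $R(u)$. Otherwise $|A^+\setminus A^-|/|A^+|\le\Gamma(u)$, which gives $d_J(R',A^+)\le a/\eta+\Gamma(u)$ and $d_J(R(u),A^+)\le\Gamma(u)$. The triangle inequality and $d_J\le1$ prove (10).

Each jump of $\chi$ contributes to $\Gamma$ at no more than $4\eta K+1$ grid points. The grid average of $\Gamma$ is therefore at most $5\eta L$. Combining (9), (10) and Step 2,

$$
\mathbb E\,d_J\{\hat S^{\rm stab},R(U)\}\le2\eta L+10\eta L+\eta\le13\eta L. \tag{11}
$$

*Step 4: FDR.* Uniform laws on nonempty sets $A$ and $A'$ are at total variation distance $1-|A\cap A'|/(|A|\vee|A'|)\le d_J(A,A')$. Thus $|FDP(A)-FDP(A')|\le d_J(A,A')$, and this also holds when a set is empty.

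It follows that $u\mapsto FDP(R(u))$ has total variation at most $L$. Its grid average is within $L/K\le\eta L$ of its integral over $[0,1]$. By Lemma 1 that integral is $\sum_{j\in N}w_j^B$. With (11) and Step 2, the FDR error is at most $15\eta L\le\delta$.

*Step 5: power.* Lemma 1, applied to the empirical distribution of the runs, gives $G_{\hat w}(\hat w_j)\ge\hat\Pi_j$. By Step 2, (9) and Markov's inequality,

$$
\Pi_j^{\rm stab}\ge\mathbb P(U<\Pi_j^B-\eta)-\mathbb P(|\hat\Pi_j-\Pi_j^B|>\eta)\ge\Pi_j^{\rm base}-2\eta-2\eta L\ge\Pi_j^{\rm base}-\delta.
$$

*Step 6: stability.* The perturbed sample has the same law and the same $w^B$, so (11) also holds for it. Its cutoff is $U'=(U+Z/K)\bmod1$. Here $Z$ is the change in the count, which is $\mathcal G$-measurable and satisfies $\mathbb E|Z|\le\sqrt{k/2}$.

The variation of $\chi$ around the cyclic grid is at most $2L$. Step 2 therefore gives

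$$
\mathbb E\,d_J\{R(U),R(U')\}\le2L\,\mathbb E|Z|/K+\eta\le3\eta L.
$$

By the triangle inequality, the expected distance between the two outputs is at most $29\eta L\le\delta$. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B* 57.

Bose, S. and Bartroff, J. (2026). Optimal certified multiple testing with e-values. arXiv:2611.01333.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: Model-X knockoffs for high dimensional controlled variable selection. *JRSS B* 80.

Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. *JASA* 118.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

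Gutmann, S., Kemperman, J. H. B., Reeds, J. A. and Shepp, L. A. (1991). Existence of probability measures with given marginals. *Ann. Probab.* 19.

Korman, J. and McCann, R. J. (2015). Optimal transportation with capacity constraints. *Trans. Amer. Math. Soc.* 367.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *JASA* 104.

Ramdas, A. (2026). The stable false discovery rate. arXiv:2611.19585.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B* 86.

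Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *JRSS B* 84.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.

Sun, J., Cai, Z. and Zhong, W. (2025). A general stability approach to false discovery rate control. arXiv:2512.17401.

Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
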